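\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}
\newcommand{\col}{\mathbf{c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pra}[1]{{\rm Pr}\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\vspace{2mm}\noindent\emph{#1}}

\begin{document}

\title{Network homophily via Gaussian quadratic forms.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the random coloring model, the significance of a homophily score is a tail probability $p$ under uniform relabelings that preserve the class sizes. Since $p$ is NP-hard to approximate, it has been replaced by second moment bounds. We determine how far into the tail $p$ can nevertheless be computed. Consider graphs with $n$ vertices, $m$ edges and maximum degree $\Delta$ such that $\Delta\le 2n/3$ and $m^2\Delta\le n^4$, a fixed number $s$ of classes of equal size, and the upper tail of the number of homophilic edges. Let $\kappa=3$ if $s=2$ and $\kappa=4$ if $s\ge3$. If $m/\Delta\to\infty$ and $\log(1/p)=o((m/\Delta)^{1/\kappa})$, then $p$ is $1+o(1)$ times the tail of an explicit weighted sum of chi-square variables, and it can be computed to this accuracy in deterministic polynomial time. For every $\gamma>0$, if $\log(1/p)$ may reach $(m/\Delta)^{1/\kappa+\gamma}$, then approximating $p$ within any fixed power of $n$ is NP-hard. The positive result extends to unequal classes of linear size and to all nonnegative linear scores. There $\Delta/m$ is replaced by the largest relative influence of a vertex, the formula gains a linear term, and $\kappa=4$ except for two equal classes. The proof rests on an invariance principle with relative error for quadratic forms in a random coloring, which does not require asymptotic normality.
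\end{abstract}

\section{Introduction}\label{sec:intro}
A network whose vertices are divided into classes is homophilic when the classes contain more edges than chance would explain. The \emph{random coloring model} \cite{afs22} gives a meaning to ``chance'': the graph and the class sizes are held fixed, and the labels are shuffled uniformly. Let $M_i$ be the number of edges inside class $i$, and choose a score that is non decreasing in $M_1,\ldots,M_s$. The evidence for homophily is then the probability $p$ that the shuffled network scores at least as high as the observed one. Apollonio, Franciosa and Santoni \cite{afs23} single out $1-p$ as the ideal index of homophily. They observe that $p$ is NP-hard to approximate, compute the covariance matrix of the $M_i$'s, and settle for Cantelli's bound $p\le 1/(1+z^2)$, where $z\ge0$ is the standardized score.

This leaves a wide gap. The hardness argument concerns the extreme end of the distribution, Cantelli's bound decays only quadratically in $z$, and plain simulation needs about $1/p$ shuffles. How small can $p$ be and still be computable?

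We answer this question for \emph{sparse} graphs, by which we mean graphs with $n$ vertices, $m\ge1$ edges and maximum degree $\Delta$ such that
\begin{equation}\label{eq:sparse}
\Delta\le 2n/3\qquad\text{and}\qquad m^2\Delta\le n^4.
\end{equation}
The second condition holds whenever $m\le n^{3/2}$ or $\Delta\le n^{2/3}$. To describe the answer, take a fixed number $s$ of classes of equal size, and score a coloring by its number of homophilic edges (equivalently, by its homophily ratio). Put $\kappa=3$ for $s=2$ and $\kappa=4$ for $s\ge3$. Let $\lambda_1(B),\ldots,\lambda_n(B)$ be the eigenvalues of the centered adjacency matrix \eqref{eq:B}, and let $X_1,\ldots,X_n$ be independent chi-square variables with $s-1$ degrees of freedom. We prove the following for sparse graphs.
\begin{itemize}
\item[--] If $m/\Delta\to\infty$, then
\begin{equation}\label{eq:intro}
p=\pra{\sum_{i=1}^s(M_i-\E M_i)\ge t}=(1+o(1))\,\pra{\frac1{2s}\sum_{v=1}^n\lambda_v(B)X_v\ge t}
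\end{equation}
as long as $\log(1/p)=o((m/\Delta)^{1/\kappa})$. In this range $p$ can be computed within a factor $1+o(1)$ in deterministic polynomial time (Theorem \ref{thm:main}).
\item[--] For every $\gamma>0$, approximating $p$ within any fixed power of $n$ is NP-hard, even under the promise $\log(1/p)\le(m/\Delta)^{1/\kappa+\gamma}$ (Theorem \ref{thm:hard}).
\end{itemize}
Thus, unless P${}={}$NP, no polynomial time algorithm reaches a larger exponent in the worst case than formula \eqref{eq:intro} does. Theorem \ref{thm:main} also covers unequal classes that are not too small, and every linear score with nonnegative weights, including the average $z$-score of \cite{afs23}. In that generality the role of $\Delta/m$ is played by the largest share $\tau$ of the variance that is due to one vertex. Our error bounds are asymptotic, and their constants are not optimized.

Replacing the arguments of a polynomial with small influences by Gaussian variables is the invariance principle of Rotar' \cite{rotar} and of Mossel, O'Donnell and Oleszkiewicz \cite{moo}. It was carried over to fixed class sizes in \cite{fkmw,bklm}. Limit laws for statistics like ours appear in \cite{be} and, for independent colors, in \cite{bdm}. These approximations have additive errors, so they do not determine a $p$-value that is smaller than every power of $\tau$. Relative errors are known for normal limits \cite{fk}, for quadratic forms in a sample mean of fixed dimension \cite{fls}, and for $U$-statistics with a fixed kernel \cite{bw}. Concentration in the random coloring model is studied in \cite{a26}, and exponential upper bounds for quadratic permutation statistics are proved in \cite{zxdh}. We know of no earlier result that gives a relative error uniformly over the spectrum, or that matches its range with a hardness theorem.

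Some ideas are borrowed. Applying Lindeberg's replacement to the logarithm of an expectation is familiar from universality proofs for spin glasses \cite{ch}. Our reduction uses Nesterov's cubic form \cite{nesterov} for the Motzkin--Straus theorem. The closest hardness results concern Ising partition functions, at fixed magnetization \cite{cdkp} and near criticality on dense graphs \cite{gsv}.

Section \ref{sec:model} writes homophily scores as quadratic forms. Section \ref{sec:tails} proves the invariance principle, and Section \ref{sec:measure} applies it to networks. Section \ref{sec:hard} contains the hardness theorem and an example, and Section \ref{sec:concl} lists what remains open.

\section{Homophily scores as quadratic forms}\label{sec:model}
We write $[n]=\{1,\ldots,n\}$, $x'$ for the transpose, $|x|$ for the Euclidean norm, and $\|D\|$, $\|D\|_F$ for the operator and Frobenius norms. For a random variable $Y$, $\|Y\|_\nu=(\E|Y|^\nu)^{1/\nu}$. The notation $x=(1\pm\eta)y$ means $|x-y|\le\eta y$. A coloring $f:[n]\to[s]$ has \emph{profile} $\col=(c_1,\ldots,c_s)$ if it uses color $i$ exactly $c_i$ times. In the random coloring model $f$ is uniform on the set $\Phi_\col$ of such colorings.

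\subsection{Centered forms}
Let $q=(q_1,\ldots,q_s)$ be a positive probability vector with $s\ge2$. Put
$$b=1/\min_iq_i\ge s,\qquad r=s-1,\qquad \kappa=\begin{cases}3&\text{if }q=(\frac12,\frac12),\\4&\text{otherwise.}\end{cases}$$
Choose $\varphi:[s]\to\R^r$ with $\sum_iq_i\varphi(i)=0$ and $\sum_iq_i\varphi(i)\varphi(i)'=I$, and encode a coloring by $\xi_v=\varphi(f(v))$. The constant $1$ and the coordinates of $\varphi$ form an orthonormal basis of $L^2(q)$. Hence
\begin{equation}\label{eq:ind}
\mathbf 1\{f(v)=i\}=q_i\bigl(1+\ip{\varphi(i)}{\xi_v}\bigr),\qquad |\xi_v|^2\le b.
\end{equation}
A \emph{centered form} is a function of $x=(x_1,\ldots,x_n)\in(\R^r)^n$ of the type
$$F(x)=\sum_v\ip{\alpha_v}{x_v}+\frac12\sum_{u,v}B_{uv}\,x_u'Kx_v,$$
where $\sum_v\alpha_v=0$, $B$ is symmetric with zero diagonal and zero row sums, and $K$ is positive semidefinite. Let $Z$ be a standard Gaussian vector in $(\R^r)^n$. The variance of $F(Z)$ and the \emph{influence} of vertex $v$ are
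$$\sigma^2=\sum_v|\alpha_v|^2+\frac12\|B\|_F^2\|K\|_F^2,\qquad I_v=|\alpha_v|^2+\|K\|_F^2\sum_uB_{uv}^2.$$
We always assume $\sigma>0$, and we set
$$\tau=\max_vI_v/\sigma^2,\qquad\Lambda=\|B\|\,\|K\|,\qquad\Lambda_+=\lambda_{\max}(B)\|K\|.$$
Since $\sigma^2\le\sum_vI_v\le2\sigma^2$, we have $\tau\ge1/n$. Diagonalizing $B\otimes K$ gives
\begin{equation}\label{eq:diag}
F(Z)=\sum_l\left(\tfrac12\lambda_l\zeta_l^2+a_l\zeta_l\right)
\end{equation}
with independent standard normal variables $\zeta_l$, where $\sum_l\lambda_l=0$ and $\max_l\lambda_l=\Lambda_+$.

\subsection{Linear scores}
Let $G$ be a graph on $[n]$, $n\ge3$, with adjacency matrix $A$, degrees $d_v$, average degree $\bar d$ and density $\rho=m/\binom n2$. Its \emph{centered adjacency matrix} has zero diagonal and entries
\begin{equation}\label{eq:B}
B_{uv}=A_{uv}-\frac{d_u+d_v}{n-2}+\frac{2m}{(n-1)(n-2)},\qquad u\ne v.
\end{equation}
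Its row sums vanish. For weights $w_i\ge0$, the \emph{linear score} is $\Theta=\sum_iw_i(M_i-\E M_i)$, where $\E M_i=\rho\binom{c_i}2$. The next lemma is the usual orthogonal decomposition of a permutation statistic; compare \cite{be}.

\begin{lemma}\label{lem:dec}
Let $q=\col/n$. On $\Phi_\col$ we have $\Theta=F(\xi)$, where $F$ is the centered form given by \eqref{eq:B} and
$$K=\sum_iw_iq_i^2\varphi(i)\varphi(i)',\qquad\alpha_v=(d_v-\bar d)g,\qquad g=\frac1{n-2}\sum_iw_i(c_i-1)q_i\varphi(i).$$
\end{lemma}
\begin{proof}
For $u\ne v$ we have $A_{uv}=\rho+e_u+e_v+B_{uv}$, where $e_v=(d_v-\bar d)/(n-2)$. Summing over the pairs of equal color gives
$$\sum_iw_iM_i=\rho\sum_iw_i\binom{c_i}2+\sum_ve_vw_{f(v)}(c_{f(v)}-1)+\sum_{u<v}B_{uv}\sum_iw_i\mathbf 1\{f(u)=f(v)=i\}.$$
Now substitute \eqref{eq:ind} and use $\sum_ve_v=0$ and $\sum_uB_{uv}=0$.
\end{proof}
If $w_i(c_i-1)$ does not depend on $i$, then $g=0$. For equal classes and unit weights we also have $K=I/s$, so $F(Z)$ is distributed as the weighted sum in \eqref{eq:intro}.

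\section{Tail structure of centered forms}\label{sec:tails}
For $f$ uniform on $\Phi_\col$, let
$$P(t)=\pra{F(\xi)\ge t},\qquad Q(t)=\pra{F(Z)\ge t}.$$

\begin{theorem}\label{thm:inv}
There is an absolute constant $a$ with the following property. Let $F$ be a centered form, let $\col$ be a profile with $|c_i-nq_i|\le\sqrt n$ for all $i$, let $k\ge1$, and put $\eps=(k^\kappa\tau)^{1/60}$. Suppose that $b^a\eps\le1$ and that
\begin{equation}\label{eq:side}
\Lambda\le\eps\sigma/\sqrt k\qquad\text{or}\qquad\Lambda\le6\Lambda_+.
\end{equation}
Then $P(t)=(1\pm b^a\eps)Q(t)$ for every $t$ such that $\max\{P(t),Q(t)\}\ge e^{-k}$.
\end{theorem}
\begin{proof}
Here $C$ denotes quantities bounded by an absolute power of $b$, which may change from line to line. By taking $a$ large, we may assume that $C\eps$ is as small as needed. Note that
\begin{equation}\label{eq:small}
k\sqrt\tau\le\eps^{30},\qquad n\ge k^3\eps^{-60}.
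\end{equation}
Define
$$R=\frac\sigma{\sqrt k}+\Lambda,\qquad\beta=\frac{\eps^{-4}}R,\qquad\psi_t(y)=\frac1{1+e^{-\beta(y-t)}},$$
and let $P^*(t)=\E\psi_t(F(\xi))$ and $Q^*(t)=\E\psi_t(F(Z))$. The function $\psi=\psi_t$ controls its own derivatives:
\begin{equation}\label{eq:psi}
0<\psi<1,\qquad|\psi'|\le\beta\psi,\qquad|\psi^{(j)}|\le2\beta^j\psi\quad(j\le4).
\end{equation}
In particular $\psi(y+y')\le e^{\beta|y'|}\psi(y)$.

\step{Step 1: moments.} The gradient $h=(h_v)$ of $F$ is given by $h_v=\alpha_v+K\sum_uB_{vu}x_u$. We have $\sum_vh_v=0$ and $F=F_v+\ip{h_v}{x_v}$, where neither $F_v$ nor $h_v$ depends on $x_v$.

Let the $x_v$ be independent, each distributed as a mixture of the standard Gaussian law and the law of $\varphi(i)$ with $i\sim q$. Then, for $\nu\ge2$ and unit vectors $e_1,e_2\in\R^r$,
\begin{equation}\label{eq:mom}
\bigl\||h_v|\bigr\|_\nu\le C\sqrt{\nu I_v},\quad
\bigl\||h|\bigr\|_\nu\le C(\sigma+\sqrt\nu\Lambda),\quad
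\Bigl\|\sum_v\ip{e_1}{x_v}\ip{e_2}{h_v}\Bigr\|_\nu\le C(\sqrt\nu\sigma+\nu\Lambda).
\end{equation}
Indeed, let $Y\in\R^n$ have independent centered coordinates of sub-Gaussian norm $O(\sqrt b)$. Then $\|\ip yY\|_\nu\le C\sqrt\nu|y|$, and the Hanson--Wright inequality \cite{rv} states that
$$\|Y'DY-\E Y'DY\|_\nu\le C(\sqrt\nu\|D\|_F+\nu\|D\|).$$
The first fact handles all linear terms in \eqref{eq:mom}. For the second bound, take $D=B^2$ in each of the $r$ coordinates. For the third, take $D=B$ and polarize; the mean vanishes because $B$ has zero diagonal.

We shall use these bounds through H\"older's inequality: if $0\le W\le1$ and $\E W\ge e^{-\nu}$, then
\begin{equation}\label{eq:holder}
\E(|Y|W)\le\|Y\|_\nu(\E W)^{1-1/\nu}\le e\,\|Y\|_\nu\,\E W.
\end{equation}

\step{Step 2: from Gaussian vectors to independent colors.} Let each $x_v$ independently be Gaussian with probability $u$, and be $\varphi(i)$ with $i\sim q$ otherwise. Put $\Psi(u)=\E\psi(F(x))$, so that $\Psi(1)=Q^*(t)$. With fresh variables $Z_v$ and $i\sim q$,
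$$\Psi'(u)=\sum_v\E\Bigl[\psi\bigl(F_v+\ip{h_v}{Z_v}\bigr)-\psi\bigl(F_v+\ip{h_v}{\varphi(i)}\bigr)\Bigr].$$
Let $j=7-\kappa$. The moments of $Z_v$ and $\varphi(i)$ of order less than $j$ agree. Hence, on expanding around $F_v$, only the Taylor remainders of order $j$ survive.

By \eqref{eq:mom} with $\nu=10k$, we have $|h_v|\le C\sqrt{kI_v}$ except with probability $e^{-10k}$. On this good event $\beta|h_v|\le C\eps^{-4}k\sqrt\tau\le1/b$. So, conditionally on the other coordinates, \eqref{eq:psi} bounds the expected remainders by
$$C\beta^j|h_v|^j\psi(F_v)\le C(\eps^{-4}k\sqrt\tau)^{j-2}\beta^2|h_v|^2\,\E_{x_v}\psi(F).$$
Off the good event we bound them by $C\beta^j|h_v|^j$. By Cauchy--Schwarz this contributes at most $C\beta^jI_v^{j/2}e^{-5k}$.

Suppose that $\Psi(u)\ge e^{-5k}$. Then \eqref{eq:mom} and \eqref{eq:holder} give $\E(|h|^2\psi(F))\le CkR^2\Psi(u)$. Also $\sum_v\beta^jI_v^{j/2}\le2\eps^{-4j}k^{j/2}\tau^{j/2-1}$. Summing over $v$, we get
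$$|\Psi'(u)|\le C\eps^{-4j}k^{j-1}\tau^{j/2-1}\Psi(u)\le C\eps\Psi(u),$$
because $k^{j-1}\tau^{j/2-1}$ equals $(k^4\tau)^{1/2}=\eps^{30}$ when $\kappa=4$ and $k^3\tau=\eps^{60}$ when $\kappa=3$. Integrating from either endpoint yields
\begin{equation}\label{eq:step2}
\Psi(0)=(1\pm C\eps)Q^*(t)\quad\text{if}\quad\max\{\Psi(0),Q^*(t)\}\ge e^{-4k}.
\end{equation}

\step{Step 3: from independent colors to a fixed profile.} Put $k_1=k+\log n$. By \eqref{eq:small}, $k_1^{3/2}/\sqrt n\le C\eps^{20}$. Let $\mathcal N$ be the set of profiles $\tilde\col$ with $|\tilde c_i-nq_i|\le2\sqrt{nk_1}$ for all $i$. It contains $\col$, and its members have all entries at least $n/(2b)$. By Hoeffding's inequality, the profile of independent colors lies outside $\mathcal N$ with probability at most $e^{-5k_1}$. By the method of types \cite{ct}, each $\tilde\col\in\mathcal N$ occurs with probability at least
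$$(n+1)^{-s}\exp\Bigl(-\sum_i\frac{(\tilde c_i-nq_i)^2}{nq_i}\Bigr)\ge e^{-Ck_1}.$$

Let $\Psi_{\tilde\col}$ be the mean of $\psi(F(\xi))$ over $\Phi_{\tilde\col}$. Suppose that $\tilde\col\in\mathcal N$ and $\Psi_{\tilde\col}\ge e^{-5k}$. Draw $f$ from $\Phi_{\tilde\col}$ and give color $i'$ to a uniformly chosen vertex $v$ of color $i$. The result is uniform among the colorings with the new profile $\hat\col$, and $F$ changes by $D_v=\ip{h_v}{\varphi(i')-\varphi(i)}$. For all real $y$ and $D$,
$$\psi(y+D)\ge\psi(y)+\psi'(y)D-3\beta^2D^2\psi(y).$$
For $\beta|D|\le1$ this follows from Taylor's formula, and otherwise the right side is negative. Therefore
$$\Psi_{\hat\col}\ge\Psi_{\tilde\col}-\frac Cn\,\E_{\tilde\col}\Bigl[\psi(F)\Bigl(\beta\Bigl|\sum_{v:f(v)=i}D_v\Bigr|+\beta^2|h|^2\Bigr)\Bigr].$$
Since $\sum_vh_v=0$, equation \eqref{eq:ind} gives $\sum_{v:f(v)=i}D_v=q_i\sum_v\ip{\varphi(i)}{\xi_v}D_v$, to which the third bound in \eqref{eq:mom} applies. Use \eqref{eq:holder} for independent colors, with $\nu=Ck_1$ and with $W$ equal to $\psi(F)$ times the indicator of the profile $\tilde\col$. We obtain
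$$\Psi_{\hat\col}\ge\bigl(1-C\eps^{-8}k_1/n\bigr)\Psi_{\tilde\col}.$$
Any two members of $\mathcal N$ are joined inside $\mathcal N$ by at most $C\sqrt{nk_1}$ such moves, and the total relative loss along such a path is at most $C\eps^{12}$.

If $P^*(t)$ or $\Psi(0)$ is at least $e^{-4k}$, then $\max_{\mathcal N}\Psi_{\tilde\col}\ge e^{-4k}/2$. Starting from a maximizer, we see that all $\Psi_{\tilde\col}$ with $\tilde\col\in\mathcal N$ agree within a factor $1\pm C\eps$. Averaging over the profile gives $\Psi(0)=(1\pm C\eps)P^*(t)$. Together with \eqref{eq:step2}, this shows that for every $t$
\begin{equation}\label{eq:smooth}
P^*(t)=(1\pm C\eps)Q^*(t)\quad\text{if}\quad\max\{P^*(t),Q^*(t)\}\ge e^{-3k}.
\end{equation}

\step{Step 4: the Gaussian tail varies slowly.} Put $\delta=\log(1/\eps)/\beta$. We claim that
\begin{equation}\label{eq:slow}
Q^*(t\pm\delta)=(1\pm C\eps)Q^*(t)\quad\text{if}\quad Q^*(t)\ge e^{-2k}.
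\end{equation}

First suppose that $\Lambda\le\eps\sigma/\sqrt k$, so that $R\le2\sigma/\sqrt k$. The function $|h(Z)|$ is $\Lambda$-Lipschitz and $\E|h|^2\ge\sigma^2$. By the Gaussian Poincar\'e and concentration inequalities, $\E|h|\ge3\sigma/4$ and $\pra{|h|<\sigma/2}\le e^{-k/(32\eps^2)}$. Since $B$ has trace zero, integration by parts gives $\E(|h|^2\psi'(F))=\E(\ip Zh\psi(F))$. Hence, wherever $Q^*\ge e^{-3k}$, the bounds \eqref{eq:mom} and \eqref{eq:holder} yield
$$\Bigl|\frac{dQ^*}{dt}\Bigr|=\E\psi'(F)\le\frac4{\sigma^2}\E\bigl(\ip Zh\psi(F)\bigr)+\beta e^{-k/(32\eps^2)}\le C\frac{\sqrt k}\sigma Q^*+\beta\eps^4e^{-3k}\le C\beta\eps^4Q^*.$$
Integration over an interval of length $\delta$ proves \eqref{eq:slow}.

Otherwise \eqref{eq:side} gives $R\le12\Lambda_+/\eps$. Completing a square in \eqref{eq:diag}, we write $F(Z)=\frac12\Lambda_+(\zeta+\mu)^2+Y$, where $\mu\ge0$ and $\zeta$ is standard normal and independent of $Y$. At $u\ge0$, the density of $|\zeta+\mu|$ is at most twice the normal density at $u-\mu$, and its tail is at least the normal tail at $u-\mu$. So its hazard rate is at most $2(u+1)$. Consequently, for $x\in\R$ and $y\ge0$,
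$$\pra{(\zeta+\mu)^2\ge x+y}\ge e^{-y-2\sqrt y}\,\pra{(\zeta+\mu)^2\ge x}.$$
Take $y=2\delta/\Lambda_+\le24\eps^2$ and average over $Y$. This gives $Q(t+\delta)\ge(1-C\eps)Q(t)$ for all $t$. The function $Q^*$ is an average of translates of $Q$, so \eqref{eq:slow} follows again.

\step{Step 5: removing the smoothing.} Let $\max\{P(t),Q(t)\}\ge e^{-k}$. Since $\psi_t\ge1/2$ on $[t,\infty)$, relation \eqref{eq:smooth} gives $Q^*(t)\ge e^{-2k}$. For every $y$,
$$\psi_{t+\delta}(y)-2\eps\psi_t(y)\le\mathbf 1\{y\ge t\}\le(1+\eps)\psi_{t-\delta}(y).$$
Take expectations under both laws and apply \eqref{eq:smooth} and \eqref{eq:slow}. We get
\begin{equation}\label{eq:both}
P(t)=(1\pm C\eps)Q^*(t),\qquad Q(t)=(1\pm C\eps)Q^*(t),
\end{equation}
which proves the theorem.
\end{proof}

\begin{remark}\rm
The exponent $\kappa$ comes from Step 2. Under the weight $\psi(F)$, a single $|h_v|^2$ may be $k$ times its mean, but the sum $|h|^2$ is still controlled by $\sigma^2+k\Lambda^2$. Interpolating all vertices at once lets us use this bound on the sum.
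\end{remark}

\section{Measuring homophily: $p$-values on sparse networks}\label{sec:measure}
Condition \eqref{eq:side} excludes forms dominated by large negative eigenvalues, whose upper tail may end abruptly. For sparse graphs the condition comes for free, because adjacency matrices are nonnegative.

\begin{lemma}\label{lem:graph}
There are absolute constants $n_0$ and $C_0$ such that the following holds for every sparse graph with $n\ge n_0$ and every linear score, with $F$ as in Lemma \ref{lem:dec}.
\begin{enumerate}
\item[\rm(i)] $\sigma^2\ge m\|K\|^2/50$ and $\tau\ge\Delta/(50m)$. If $g=0$, then $\tau\le C_0\Delta/m$.
\item[\rm(ii)] $\|B\|\le3\lambda_{\max}(B)+C_0\theta$, where $\theta=(m^2\Delta/n^2)^{1/3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $\Delta\ge2m/n$, condition \eqref{eq:sparse} gives $m\le n^{5/3}$. Call a vertex heavy if its degree exceeds $n/10$. There are at most $20m/n$ heavy vertices, and they span at most $200m^2/n^2\le m/2$ edges. Every other edge $uv$ has $d_u+d_v\le23n/30$, hence $B_{uv}\ge1/5$. Thus $\|B\|_F^2\ge m/25$, which gives the bound on $\sigma$. Moreover $|B_{uv}-A_{uv}|=O(\Delta/n)$, so $\sum_uB_{uv}^2=O(\Delta)$. This gives the upper bound on $\tau$ when $g=0$.

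If $\Delta\le40m/n$, the lower bound follows from $\tau\ge1/n$. Otherwise a vertex $v$ of degree $\Delta$ has at least $\Delta/2$ neighbors that are not heavy, so
$$I_v\ge\Delta^2|g|^2/4+\Delta\|K\|_F^2/50.$$
The matrices $B$ and $A-B$ are orthogonal, so $\|B\|_F^2\le2m$ and $\sigma^2\le2m\Delta|g|^2+m\|K\|_F^2$. Hence $I_v\ge\sigma^2\Delta/(50m)$.

(ii) Note that $m/n\le\theta$. Let $V_1$ be the set of vertices of degree more than $\theta$, so that $|V_1|\le2m/\theta$, and let $V_2$ be its complement. The principal block of $B$ on $V_2$ has absolute row sums $O(\theta)$, hence norm $O(\theta)$. The principal blocks $B_1$ and $A_1$ on $V_1$ satisfy
$$\|B_1-A_1\|\le\frac2{n-2}\Bigl(|V_1|\sum_vd_v^2\Bigr)^{1/2}+O(m/n)\le\frac{4m}{n-2}\sqrt{\Delta/\theta}+O(\theta)=O(\theta).$$
By the Perron--Frobenius theorem $\|A_1\|=\lambda_{\max}(A_1)$, so $\|B_1\|\le\lambda_{\max}(B)+O(\theta)$. Since $\lambda_{\max}(B)\ge0$, the block diagonal part $D$ of $B$ obeys the same bound. The spectrum of $B-D$ is symmetric about zero, so $\|B-D\|\le\lambda_{\max}(B)+\|D\|$. Therefore $\|B\|\le\lambda_{\max}(B)+2\|D\|$, as required.
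\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $a$ with the following property. Let $G$ be sparse, let $\col$ be a profile with $b=n/\min_ic_i$, and let $\Theta$ be a linear score with nonnegative weights and centered form $F$. Let $k\ge1$ and $\eps=(k^\kappa\tau)^{1/60}$, and suppose that $b^a\eps\le1$.
\begin{enumerate}
\item[\rm(i)] $\pra{\Theta\ge t}=(1\pm b^a\eps)\pra{F(Z)\ge t}$ whenever either probability is at least $e^{-k}$.
\item[\rm(ii)] Given $G$, an observed coloring in $\Phi_\col$, and rational weights and $k$, a deterministic polynomial time algorithm computes a number that equals $(1\pm b^a\eps)p$ whenever the $p$-value of the coloring satisfies $p\ge e^{-k}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $a$ large enough, \eqref{eq:small} gives $n\ge n_0$. By Lemma \ref{lem:dec} and Theorem \ref{thm:inv}, part (i) only requires us to check \eqref{eq:side}. Suppose that $\Lambda>\eps\sigma/\sqrt k$. Then Lemma \ref{lem:graph}(i) gives $\|B\|\ge\eps\sqrt{m/(50k)}$. On the other hand,
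$$\bigl(\theta\sqrt{k/m}\bigr)^6=k^3\,\frac\Delta m\cdot\frac{m^2\Delta}{n^4}\le50k^3\tau\le50\eps^{60}.$$
Hence $C_0\theta\le\|B\|/2$, and Lemma \ref{lem:graph}(ii) yields $\Lambda\le6\Lambda_+$.

For (ii), let $t$ be the observed score; note that $|t|\le2bn\sigma$. By \eqref{eq:small} and \eqref{eq:both}, it suffices to compute $Q^*(t)$ with absolute error $e^{-n}$. For $0<{\rm Re}\,z<\beta$ we have $\int\psi_0(y)e^{-zy}dy=\pi/(\beta\sin(\pi z/\beta))$. Laplace inversion and \eqref{eq:diag} therefore give, with $z=1/(4\sigma)+\mathrm iy$,
$$Q^*(t)=\frac1{2\beta}\int_{-\infty}^\infty\frac{e^{-zt}}{\sin(\pi z/\beta)}\prod_l(1-z\lambda_l)^{-1/2}\exp\Bigl(\frac{z^2a_l^2}{2(1-z\lambda_l)}\Bigr)\,dy.$$
Rescale so that $\sigma=1$. Then $|\lambda_l|\le\sqrt2$ and $1\le\beta\le n$. On the strip $1/8\le{\rm Re}\,z\le3/8$ the product is analytic and bounded, so the integrand is analytic and at most $e^{O(n^2)-|y|/n}$ in modulus. The trapezoidal rule with step $1/N$ thus has error $e^{O(n^2)-\Omega(N)}$ \cite{tw}. Polynomially many nodes and bits of precision suffice.
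\end{proof}
For a fixed number of equal classes and unit weights, $\tau$ has order $\Delta/m$ by Lemma \ref{lem:graph}(i). This proves \eqref{eq:intro}. For unequal classes the same order of $\tau$ is obtained with the weights $w_i=1/(c_i-1)$, which essentially define the average internal degree score of \cite{afs23}.

\section{Discussion: hardness beyond the threshold, and an example}\label{sec:hard}
The error in Step 2 is caused by the first moment in which a random color differs from a Gaussian vector. We now show that, slightly beyond the range of Theorem \ref{thm:main}, this moment can encode an NP-hard problem.

In this section $s\ge2$ is fixed, $q$ is uniform, $j=7-\kappa$, and implicit constants may depend on $s$. Let $\xi_0=\varphi(i)$ with $i$ uniform. For $x\in(\R^r)^J$ define
$$H(x)=\frac16\sum_{i=1}^J\E\ip{x_i}{\xi_0}^3\quad(s\ge3),\qquad H(x)=-\frac1{12}\sum_{i=1}^Jx_i^4\quad(s=2).$$
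On a ball of fixed radius, $H$ is bounded and Lipschitz, uniformly in $J$. A matrix $L$ with $J$ columns acts on $x$ by taking linear combinations of the $x_i$.

\begin{lemma}\label{lem:gap}
Given an integer matrix $L$ with $J$ columns, whose number of rows and whose entries are bounded by $J^{O(1)}$, and given numbers $\mu=O(1)$ and $\zeta\in[J^{-O(1)},1]$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[--] {\rm Yes:} some unit vector $x$ has $Lx=0$ and $H(x)\ge\mu$.
\item[--] {\rm No:} every unit vector $x$ with $|Lx|\le\zeta$ has $H(x)\le\mu-\zeta$.
\end{itemize}
\end{lemma}
\begin{proof}
For $s=2$ we reduce from positive ONE-IN-THREE 3SAT \cite{gj}. Use one coordinate for each variable, an extra coordinate $x_0$, and a row $x_0+x_u+x_v+x_w$ for each clause. The instance is satisfiable exactly when $Ly=0$ for some sign vector $y$. Put $\mu=-1/(12J)$. In the satisfiable case take $x=y/\sqrt J$. In the other case let $x$ be a unit vector with sign vector $y$. Then
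$$\mu-H(x)=\frac1{12}\sum_i\Bigl(x_i^2-\frac1J\Bigr)^2\ge\frac{|x-y/\sqrt J|^2}{12J},$$
while $|Ly|\ge1$ implies $|x-y/\sqrt J|\ge(J^{-1/2}-|Lx|)/\|L\|$. So an inverse polynomial $\zeta$ will do.

For $s\ge3$ we reduce from CLIQUE in regular graphs, which is NP-hard because INDEPENDENT SET is NP-hard in cubic graphs \cite{gj}. Let the graph have degree $d\ge1$ and clique number $\omega$. Take vectors $y_u,z_e\in\R^r$ for its vertices and edges. For every edge $e=uv$ form the four coordinates $\pm y_u\pm y_v\pm z_e$ whose signs have product $+1$. The resulting vectors $x$ form a subspace on which
$$|x|^2=4d|y|^2+4|z|^2,\qquad H(x)=4\sum_{e=uv}\E\bigl[\ip{y_u}{\xi_0}\ip{y_v}{\xi_0}\ip{z_e}{\xi_0}\bigr].$$
The largest third moment of a function on $[s]$ with mean zero and variance one is $(s-2)/\sqrt{s-1}$; by Lagrange multipliers, a maximizer takes only two values. A symmetric trilinear form on a Euclidean space attains its norm at three equal unit vectors \cite{banach}. Hence each expectation above is at most $|y_u||y_v||z_e|(s-2)/\sqrt{s-1}$, with equality when all vectors point in one optimal direction.

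The Motzkin--Straus theorem \cite{ms} states that the maximum of $\sum_{uv}|y_u|^2|y_v|^2$ over $|y|=1$, the sum being over the edges, is $(1-1/\omega)/2$. Apply Cauchy--Schwarz in $z$ and then optimize $|y|^2|z|$. The maximum of $H$ on the unit sphere of the subspace comes out as
$$\frac{s-2}{3d\sqrt{6(s-1)}}\sqrt{1-1/\omega}.$$
Let $\mu$ be this expression at the target clique size. If $\Pi$ is the $J\times J$ matrix of the orthogonal projection onto the subspace, then $L=4d(I-\Pi)$ is integral and $|Lx|/(4d)$ is the distance of $x$ from the subspace. Consecutive values of $\omega$ give maxima that differ by $J^{-O(1)}$, and $H$ is Lipschitz. So a suitable $\zeta$ exists.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix $s\ge2$ and $\gamma>0$. It is NP-hard to approximate the $p$-value of the number of homophilic edges within any fixed power of $n$. This holds even if $G$ is sparse and bipartite, the observed coloring has $s$ classes of equal size, and
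$$p\ge\exp\bigl(-(m/\Delta)^{1/\kappa+\gamma}\bigr).$$
\end{theorem}
\begin{proof}
We may assume $\gamma\le1/10$. Take an instance of Lemma \ref{lem:gap}, and let $N$ be a sufficiently large fixed power of $J$. Put
$$k=\bigl\lceil N^{1/(\kappa-1)+\gamma}\bigr\rceil,\qquad\eta=(k/N)^{(j-2)/2}.$$
Then $\eta\le N^{-1/4}$ and $k\eta\ge N^{3\gamma/2}$.

Choose an integer $\lambda=J^{O(1)}$ such that $D=\lambda I-L'L$ is diagonally dominant with positive diagonal. Using vectors with two nonzero entries for the off-diagonal part and coordinate vectors for the rest, write
$$D=\sum_{l=1}^\ell z_lz_l',\qquad z_l\in\{0,\pm1\}^J,\qquad\ell=J^{O(1)}.$$

\step{The graph.} One side consists of $n_H$ \emph{hubs}, where $n_H$ is the least multiple of $s$ such that $r(\ell n_H-N\,{\rm tr}D)\ge\lambda Nk$. For large $N$,
$$\max\{JN,N^{\kappa/(\kappa-1)}\}\le n_H\le N^2.$$
Among the hubs mark $J$ disjoint groups of size $N$. Take a Hadamard matrix whose order $n_1$ is a power of two with $n_H<n_1\le2n_H$. Give each hub its own row, and reserve one more row. For $l\in[\ell]$, assign to a hub $v$ the reserved row multiplied by $z_l(i)$ if $v$ lies in a group $i$ with $z_l(i)\ne0$, and its own row otherwise. Concatenate these $\ell$ rows into a vector $u_v\in\{\pm1\}^{\ell n_1}$.

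The other side consists of \emph{leaves}. For each position $e\in[\ell n_1]$ and each sign $\varsigma$ there is a cell $(e,\varsigma)$ of $n_2=sN^{20}$ leaves. Hub $v$ is joined to all leaves in the cells $(e,u_v(e))$. Thus every hub is adjacent to half of the leaves. The order $n=N^{O(1)}$ is divisible by $s$, the graph is sparse, and $m/\Delta=n_H$.

\step{The score given the colors of the hubs.} Let $T=2(s\sum_iM_i-m)$. By \eqref{eq:ind}, $T$ is twice the sum of $\ip{\xi_u}{\xi_v}$ over the edges. Put $S=\sum_v\xi_v$ and $y_e=\sum_vu_v(e)\xi_v$, both sums being over the hubs. The classes have equal size, so the vectors $\xi_w$ of the leaves add up to $-S$. Hence
$$T=-|S|^2+\sum_{w\text{ leaf}}\ip{\alpha_w}{\xi_w},\qquad\alpha_w=\varsigma y_e\ \text{ for $w$ in the cell }(e,\varsigma).$$
Given the colors of the hubs, the sum is a centered form in the leaves with no quadratic part. Let $\sqrt{Nk}\,x_i$ be the sum of $\xi_v$ over group $i$. Since the Hadamard rows are orthogonal and $|\xi_v|^2=r$, this form has
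\begin{equation}\label{eq:var}
\sigma^2=2n_1n_2\Bigl(Nk(\lambda|x|^2-|Lx|^2)+r(\ell n_H-N\,{\rm tr}D)\Bigr)=\sigma_0^2\bigl(V(x)+O(1/k)\bigr),
\end{equation}
where $\sigma_0^2=2n_1n_2\lambda Nk$ and $V(x)=1+|x|^2-|Lx|^2/\lambda\ge1$. Note that $N^{10}\le\sigma_0\le N^{13}$.

\step{The observed coloring.} Give all hubs color 1 and split every cell evenly among the colors. Then recolor at most $n_H$ leaves to equalize the classes. At this point $|T|=O(N^4)$. By \eqref{eq:var}, some $y_e$ is a nonzero integer multiple of $\varphi(1)$. Exchanging a color 1 and a color 2 between the cells $(e,+)$ and $(e,-)$, in the appropriate direction, increases $T$ by an amount between $2s$ and $2sN^2$. At least $N^{19}$ exchanges are available. So in polynomial time we reach a coloring whose score is $t=2\sqrt k\,\sigma_0+O(N^2)$. This is the observed coloring.

\step{The $p$-value.} Condition on the colors of the hubs. The leaves are uniformly colored, with class sizes within $N^2$ of being equal. Their form has $\Lambda=0$ and $\tau=O(N^{-16})$. Since $|S|^2=O(N^4)$, its Gaussian tail at $t+|S|^2$ equals
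$$\exp\bigl(-2k/V(x)+O(\log k)\bigr)\ge e^{-3k}.$$
By Theorem \ref{thm:inv} at level $3k$, the conditional probability of $T\ge t$ obeys the same estimate.

The law of the colors of the $JN$ marked hubs is within a constant factor of the uniform product law, because $(JN)^2\le n$. There are at most $(N+1)^{sJ}$ attainable values of $x$. The method of types \cite{ct} therefore gives
\begin{equation}\label{eq:ld}
-\log p=\min_x\Bigl\{N\sum_{i=1}^J\mathcal I\bigl(\sqrt{k/N}\,x_i\bigr)+\frac{2k}{V(x)}\Bigr\}+O(J\log N).
\end{equation}
The minimum is over the attainable $x$, and $\mathcal I(y)=\E[(1+\ip y{\xi_0})\log(1+\ip y{\xi_0})]$ is the relative entropy of the color frequencies with mean vector $y$.

Pinsker's inequality gives $\mathcal I(y)=\Omega(|y|^2)$, so outside a ball of constant radius the expression in braces exceeds $3k$. Inside this ball, Taylor expansion shows that it equals
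$$k\bigl(U(x)-\eta H(x)+O(\eta^2)\bigr),\qquad U(x)=\frac{|x|^2}2+\frac2{V(x)}.$$
Every point of the ball is within $O(\sqrt{J/(Nk)})$ of an attainable point, and $U$ and $H$ are Lipschitz. So the restriction to attainable points may be dropped at no further cost in \eqref{eq:ld}. Taking $x=0$ gives $-\log p\le3k\le n_H^{1/\kappa+\gamma}$, which is the promise.

Direct calculation gives
\begin{equation}\label{eq:U}
U(x)-\frac32\ge\frac{(|x|^2-1)^2}{2(1+|x|^2)}+\frac{2|Lx|^2}{\lambda(1+|x|^2)^2},
\end{equation}
and $U(x)=3/2$ for unit vectors with $Lx=0$. In the Yes case it follows that
$$-\log p\le\tfrac32k-k\eta\mu+\tfrac14k\eta\zeta.$$
In the No case, consider a point of the ball with $U(x)-\eta H(x)\le\frac32-\eta(\mu-\zeta)$. Then $U(x)-\frac32=O(\eta)$, so \eqref{eq:U} gives $\bigl||x|-1\bigr|+|Lx|=O(\sqrt{\lambda\eta})$. Applying the No condition to $x/|x|$, we get $H(x)\le\mu-\zeta+O(\sqrt{\lambda\eta})$. Hence
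$$-\log p\ge\tfrac32k-k\eta\mu+\tfrac34k\eta\zeta.$$
The two bounds on $p$ differ by the factor $e^{k\eta\zeta/2}\ge\exp(N^\gamma)$, which exceeds every fixed power of $n$.
\end{proof}

\subsection{An example}
Let $G$ be the disjoint union of $h\ge2$ copies of $K_{d+1}$, with $1\le d\le n^{2/3}$. The case $d=1$ is the toy example of \cite{afs23}. The graph is sparse and $m/\Delta=n/2$. Apart from a zero, the eigenvalues of $B$ are $d+\rho$ with multiplicity $h-1$ and $\rho-1$ with multiplicity $n-h$. For $s$ equal classes, \eqref{eq:intro} becomes
$$p=(1+o(1))\,\pra{(d+\rho)\chi^2_{(h-1)(s-1)}-(1-\rho)\chi^2_{(n-h)(s-1)}\ge2st},$$
with independent chi-square variables. This holds down to $p=\exp(-o(n^{1/\kappa}))$. For these graphs $z$ is at most polynomial in $n$, so Cantelli's bound never falls below an inverse polynomial.

\section{Conclusion}\label{sec:concl}
On sparse graphs with a fixed number of equal classes, the $p$-value of the homophily ratio is determined asymptotically by the spectrum of the centered adjacency matrix, as long as $m/\Delta\to\infty$ and $\log(1/p)=o((m/\Delta)^{1/\kappa})$. Any larger exponent makes it NP-hard to approximate.

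Three questions remain. Our hard instances have maximum degree close to $n/2$, and graphs of small maximum degree may allow a longer tractable range. The hardness theorem is proved only for equal classes. Finally, the anti-homophilic tail is covered by Theorem \ref{thm:inv} when $-F$ satisfies \eqref{eq:side}, but sparsity alone does not guarantee this.

\begin{thebibliography}{99}\small
\bibitem{a26} N. Apollonio, A universal dichotomy for concentration in randomly colored graphs, arXiv:2605.02678.
\bibitem{afs22} N. Apollonio, P.G. Franciosa, D. Santoni, A novel method for assessing and measuring homophily in networks through second-order statistics, Sci. Rep. 12 (2022), 9757.
\bibitem{afs23} N. Apollonio, P.G. Franciosa, D. Santoni, Network homophily via tail inequalities, Phys. Rev. E 108 (2023), 054130; arXiv:2208.01914.
\bibitem{banach} S. Banach, \"Uber homogene Polynome in $(L^2)$, Studia Math. 7 (1938).
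\bibitem{be} A.D. Barbour, G.K. Eagleson, Random association of symmetric arrays, Stochastic Anal. Appl. 4 (1986).
\bibitem{bdm} B.B. Bhattacharya, P. Diaconis, S. Mukherjee, Universal limit theorems in graph coloring problems with connections to extremal combinatorics, Ann. Appl. Probab. 27 (2017).
\bibitem{bw} Yu.V. Borovskikh, N.C. Weber, Large deviations of $U$-statistics I, II, Lithuanian Math. J. 43 (2003).
\bibitem{bklm} M. Braverman, S. Khot, N. Lifshitz, D. Minzer, An invariance principle for the multi-slice, with applications, FOCS 2021.
\bibitem{cdkp} C. Carlson, E. Davies, A. Kolla, W. Perkins, Computational thresholds for the fixed-magnetization Ising model, arXiv:2111.03033.
\bibitem{ch} P. Carmona, Y. Hu, Universality in Sherrington--Kirkpatrick's spin glass model, Ann. Inst. H. Poincar\'e Probab. Statist. 42 (2006).
\bibitem{ct} T.M. Cover, J.A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006, Chapter 11.
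\bibitem{fk} X. Fang, Y. Koike, From $p$-Wasserstein bounds to moderate deviations, Electron. J. Probab. 28 (2023).
\bibitem{fls} X. Fang, S.-H. Liu, Q.-M. Shao, Cram\'er-type moderate deviation for quadratic forms with a fast rate, Bernoulli 29 (2023).
\bibitem{fkmw} Y. Filmus, G. Kindler, E. Mossel, K. Wimmer, Invariance principle on the slice, ACM Trans. Comput. Theory 10 (2018).
\bibitem{gsv} A. Galanis, D. \v Stefankovi\v c, E. Vigoda, Critical window for approximate counting in dense Ising models, arXiv:2603.21406.
\bibitem{gj} M.R. Garey, D.S. Johnson, \emph{Computers and Intractability}, Freeman, 1979.
\bibitem{moo} E. Mossel, R. O'Donnell, K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, Ann. of Math. 171 (2010).
\bibitem{ms} T.S. Motzkin, E.G. Straus, Maxima for graphs and a new proof of a theorem of Tur\'an, Canad. J. Math. 17 (1965).
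\bibitem{nesterov} Yu. Nesterov, Random walk in a simplex and quadratic optimization over convex polytopes, CORE Discussion Paper 2003/71.
\bibitem{rotar} V.I. Rotar', Limit theorems for polylinear forms, J. Multivariate Anal. 9 (1979).
\bibitem{rv} M. Rudelson, R. Vershynin, Hanson--Wright inequality and sub-Gaussian concentration, Electron. Commun. Probab. 18 (2013).
\bibitem{tw} L.N. Trefethen, J.A.C. Weideman, The exponentially convergent trapezoidal rule, SIAM Rev. 56 (2014).
\bibitem{zxdh} M. Zou, J. Xu, P. Ding, F. Han, Decoupling and randomization for double-indexed permutation statistics, arXiv:2601.20018.
\end{thebibliography}

\end{document}
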